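# A Short Proof of Optimality for Simulated Annealing with Imperfect Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rapid simulated annealing (RSA) algorithm of Kwak and Shroff allocates resources in a wireless network whose control messages can be lost. Their main theorem says that, under slow enough logarithmic cooling, the expected fraction of time spent in optimal configurations tends to one. Its proof rests on the theory of recurrence orders and order balance equations. We give a self-contained proof that sums one flow inequality across one cut of the state space. It needs no stationary distributions, mixing or exit-time estimates, or systems of balance equations. The argument covers every cooling constant for which the conclusion is true, including the critical one. It also shows that the fraction of time converges almost surely.

## I. Introduction

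Power control and link scheduling require a wireless network to maximize a sum of local objectives over a very large finite set. Simulated annealing (SA) [10] suits this task because it changes one link at a time. A link tries a new power level, learns from its neighbors how their objectives changed, and keeps the level with a probability determined by the total change.

On an unreliable channel, some of these reports never arrive. The RSA algorithm of Kwak and Shroff [11] replaces each missing report by a lower bound and decides anyway. This can destroy reversibility and bias the stationary distribution. Their main theorem [11, Theorem 1] states that RSA is nevertheless *annealing-optimal*: its time-averaged distribution concentrates on the optimal configurations.

This paper gives a direct proof of that theorem. It makes three contributions.

1. We derive annealing optimality from one elementary lemma, proved by a telescoping sum. No result from the annealing literature is used.
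2. We obtain almost sure convergence of the time averages from the same argument.
3. We show that the short proof loses nothing in the cooling constant: the theorem is false for every constant that it does not cover.

Section II reviews earlier proofs and Section III fixes the model. Section IV recalls RSA and isolates the property we need. Section V explains the idea and states the results. Sections VI and VII discuss the argument and conclude. Complete proofs are in the Appendix.

## II. Related Work

The closest work is that of Connors and Kumar [3], [4]. They assign each state a *recurrence order*, the critical exponent at which a weighted series of its occupation probabilities stops diverging. They prove that these orders balance across every cut, and then solve the resulting equations. For SA, they find that order plus cost is constant on connected sets of recurrent states. We take from them both the weighted series and the comparison of flows across a cut, and our Lemma 1 can be read as a one-sided form of their constancy result. Our simplification is to choose the cut so that the orders need not be defined or computed. Their theory was developed further by Borkar [2], by Desai, Kumar and Kumar [5], and by Niemiro and Pokarowski [12]. The last of these allows transition probabilities that are only roughly proportional to powers of a small parameter.

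The proof in [11] follows this line. It imports five facts from [3]–[5], among them the uniqueness of the solution to the balance equations and the concentration of time averages on the states of largest order. Three further lemmas identify the orders of RSA with those of ordinary SA.

Hajek [8] found the exact cooling threshold for SA. His general result [8, Theorem 2] allows transition probabilities within constant factors of the Metropolis ones. It is restated in [6, Section 4] and applied there to another perturbed algorithm. Together with Proposition 1 below, it implies the theorem of [11], and even convergence in probability without time averaging. That route leaves the whole difficulty inside Hajek's theorem, which is proved by analyzing exits from nested "cups" of the landscape. Tsitsiklis [13] treats general chains of this kind through estimates of multi-step transition probabilities.

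Another approach uses ergodicity criteria for inhomogeneous chains. Anily and Federgruen [1] apply it to general acceptance probabilities, and Gantert [7] obtains laws of large numbers from contraction coefficients. Hannig, Chong and Kulkarni [9] give an elementary sample-path analysis of visit frequencies in generalized annealing, including rates.

Thus neither the threshold nor almost sure convergence of visit frequencies is a new phenomenon. What we offer is the short proof.

## III. Preliminaries

### A. System model and objective

**Network model.** We use the model of [11]. Each of $n$ links picks a power level from a finite set $\mathcal M$ with $|\mathcal M|\ge2$, so the configurations form the set $\mathcal X=\mathcal M^n$. Link $j$ has an objective $f_j:\mathcal X\to\mathbb R$. Link $i$ has a set $N_i$ of neighboring links, and a change in its level affects $f_j$ only for $j\in N_i\cup\{i\}$.

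Write $x\sim y$ if two configurations differ at exactly one link. This makes $\mathcal X$ a connected graph in which every vertex has degree $k=n(|\mathcal M|-1)$.

**Main objective.** The network seeks to maximize $f=\sum_j f_j$. Let $\mathcal X^*$ be the set of maximizers.

### B. Simulated annealing

In slot $t\ge1$, ordinary SA proposes a uniformly random $y\sim x$, where $x=X(t)$ is the current configuration. It sets $X(t+1)=y$ with probability $e^{-\beta(t)[f(x)-f(y)]^+}$, and otherwise stays at $x$. As in [11], the cooling schedule is

$$\beta(t)=\frac{\log t}{d},\qquad d>0 .$$

Let $d^*$ be the least $D\ge0$ such that every configuration $z$ is joined to $\mathcal X^*$ by a path on which $f\ge f(z)-D$. This is Hajek's critical depth [8]. Since the graph is connected, $d^*\le\max f-\min f$.

## IV. The Algorithm and the Challenge

### A. The RSA algorithm

RSA makes the same proposal as SA. Suppose the proposal changes link $i$. That link receives reports from a random set of its neighbors. The set equals $S\subseteq N_i$ with probability $q_{i,S}$, independently of the past and of the proposed level. Complete reception is assumed possible:

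$$q:=\min_i q_{i,N_i}>0 .$$

For each $j\in N_i$, link $i$ knows a bound $b^{ij}_{x_i,y_i}\le f_j(y)-f_j(x)$, which may be $-\infty$. It computes

$$\Delta_S(x,y)=\sum_{j\in S\cup\{i\}}\bigl(f_j(y)-f_j(x)\bigr)+\sum_{j\in N_i\setminus S}b^{ij}_{x_i,y_i}$$

and accepts with probability $e^{-\beta(t)[-\Delta_S(x,y)]^+}$, read as $0$ when $\Delta_S=-\infty$. The transition probabilities in slot $t$ are therefore

$$P_t(x,y)=\frac1k\sum_{S\subseteq N_i}q_{i,S}\;t^{-[-\Delta_S(x,y)]^+/d},\qquad x\sim y. \tag{1}$$

With the remaining probability the chain stays at $x$.

### B. The challenge with imperfect communications

The mixture (1) need not satisfy detailed balance, so we cannot appeal to the Gibbs distribution. It does stay within a constant factor of ordinary SA, and this is the only property of RSA that we use. The following is the comparison in [11, Proposition 2], which we reprove in the Appendix.

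**Proposition 1.** *For all $x\sim y$ and $t\ge1$,*

$$\frac qk\,t^{-[f(x)-f(y)]^+/d}\;\le\;P_t(x,y)\;\le\;\frac1k\,t^{-[f(x)-f(y)]^+/d}.$$

## V. Simplifying the Optimality Proof

### A. Proposed argument: a single cut

We aim to show that $\sum_t \mathbb P\{X(t)=z\}/t$ is finite for each suboptimal $z$. The reason is that a chain can enter a set at most once more than it leaves it.

As an illustration, take three states $x^*\sim y\sim z$ on a line, with $f(x^*)>f(z)$ and $f(y)=f(z)-d$. The probabilities of moving from $x^*$ to $y$ are summable in $t$. So the expected number of moves from $y$ to $x^*$ is finite too. Such a move has probability bounded below, so the expected time spent at $y$ is finite. Then the expected number of moves from $y$ to $z$ is finite, and hence so is that from $z$ to $y$. The last quantity is comparable to $\sum_t\mathbb P\{X(t)=z\}/t$.

In general, we attach a weighted series to each state and cut the graph between the states whose series converge and the rest. The optimal states lie on the convergent side. If $z$ lay on the other side, convergence would pass across the easiest edge of the cut, as it does in the example. That contradicts the definition of the cut.

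### B. Optimality

**Definition 1** ([11]). An algorithm is *annealing-optimal* if, for all sufficiently large $d$,

$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P\{X(t)\in\mathcal X^*\}=1. \tag{2}$$

**Theorem 1.** *RSA is annealing-optimal. More precisely, let $d>0$ satisfy $d\ge d^*$. Then, for every initial distribution,*

$$\sum_{t=1}^\infty\frac{\mathbb P\{X(t)\notin\mathcal X^*\}}{t}<\infty. \tag{3}$$

*Consequently (2) holds, and $\frac1T\sum_{t=1}^T\mathbf 1\{X(t)\in\mathcal X^*\}\to1$ almost surely.*

The proof in [11] assumes that $d$ is at least twice the sum of $[f(x)-f(y)]^+$ over all transitions. The terms along a simple path from a maximizer to a minimizer already add up to at least $\max f-\min f\ge d^*$. Theorem 1 therefore covers that whole range of $d$.

### C. Tightness of the cooling constant

The next statement is not needed for Theorem 1. It shows that the range of $d$ there cannot be enlarged.

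**Proposition 2.** *If $0<d<d^*$, then (2) fails for every initial distribution.*

## VI. Discussion

The approaches of Section II determine more than (2) requires, such as all recurrence orders, the exit behavior of every cup, or the rates of visit frequencies. Even for large $d$, the standard ergodicity argument needs three estimates. It must bound a multi-step contraction coefficient, show that the fixed-temperature stationary distributions concentrate, and control how those distributions vary in time. For RSA there is no Gibbs formula to help with the last two.

Two choices remove this work. First, the cut is defined by the property to be proved, so a single one-step inequality suffices and no induction over the landscape is needed. Second, we aim at the series (3). Its convergence gives the full limit in (2) and the almost sure statement together, and $d=d^*$ needs no separate treatment.

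The proof of Theorem 1 uses only the joint law of $X(t)$ and $X(t+1)$. It therefore also applies to correlated or time-varying losses, provided complete reception has conditional probability at least $q$ given the past and the proposal. Like the theorem of [11], it concerns time averages. For convergence of $\mathbb P\{X(t)\in\mathcal X^*\}$ itself, we refer to [8].

## VII. Conclusion

Message losses change the probability of each RSA move by at most a constant factor, and constant factors do not affect the convergence of a series. Applied at one cut, this observation proves the optimality theorem of Kwak and Shroff for exactly the cooling constants $d\ge d^*$, whatever the loss probabilities (with $q>0$) and however loose the bounds that replace lost reports.

## Appendix

**Proof of Proposition 1.** We have $\Delta_S(x,y)\le f(y)-f(x)$ for every $S$, with equality for $S=N_i$. Applying the inequality to every term of (1) gives the upper bound. Keeping only the term $S=N_i$ gives the lower bound. ∎

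The cut argument is the following lemma.

**Lemma 1.** *Let $u$ be a real function on the vertices of a finite graph with degrees at most $k$. Call $H(x,y)=\max\{u(x),u(y)\}$ the height of the edge $x\sim y$. Consider a Markov chain that in each slot stays put or moves along an edge, with*

$$\frac qk\,t^{u(x)-H(x,y)}\le P_t(x,y)\le\frac1k\,t^{u(x)-H(x,y)}\qquad(x\sim y,\ t\ge1). \tag{4}$$

*Let $\mu_t$ be its law at time $t$, and put $r_t(x)=t^{u(x)-1}\mu_t(x)$. If a path on which $u\le1$ joins $z$ to a vertex where $u<0$, then $\sum_t r_t(z)<\infty$.*

*Proof.* Let

$$A=\Bigl\{x:\ \sum_t r_t(x)<\infty\Bigr\}.$$

Since $\mu_t\le1$, the set $A$ contains every vertex where $u<0$. Suppose that $z\notin A$. Then the given path contains an edge between $A$ and $A^c$ of height at most $1$. Among all edges between $A$ and $A^c$, choose one of least height $h$, with ends $a\in A$ and $v\notin A$. Thus $h\le1$.

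The probability of entering $A$ in slot $t$ is at least

$$\mu_t(v)P_t(v,a)\ge\frac qk\,t^{1-h}\,r_t(v).$$

Each $x\in A$ has at most $k$ edges to $A^c$, all of height at least $h$. So the probability of leaving $A$ in slot $t$ is at most

$$\sum_{x\in A}\mu_t(x)\,t^{u(x)-h}=t^{1-h}\sum_{x\in A}r_t(x).$$

The probability of entering minus the probability of leaving equals $\mu_t(A^c)-\mu_{t+1}(A^c)$. Multiply by $t^{h-1}$ and put $g_t=t^{h-1}\mu_t(A^c)\in[0,1]$. Since $t^{h-1}\ge(t+1)^{h-1}$, we obtain

$$\frac qk\,r_t(v)-\sum_{x\in A}r_t(x)\;\le\;t^{h-1}\bigl(\mu_t(A^c)-\mu_{t+1}(A^c)\bigr)\;\le\;g_t-g_{t+1}.$$

The right side telescopes, so

$$\frac qk\sum_t r_t(v)\le1+\sum_{x\in A}\sum_t r_t(x)<\infty .$$

Hence $v\in A$, a contradiction. ∎

**Proof of Theorem 1.** Fix $z\notin\mathcal X^*$ and put

$$u(x)=\frac{f(z)-f(x)}{d}. \tag{5}$$

Then $[f(x)-f(y)]^+/d=H(x,y)-u(x)$, so Proposition 1 is exactly (4). We have $u<0$ on $\mathcal X^*$. Since $d\ge d^*$, a path on which $u\le1$ joins $z$ to $\mathcal X^*$. As $u(z)=0$, Lemma 1 gives $\sum_t\mu_t(z)/t<\infty$. Summing over $z\notin\mathcal X^*$ proves (3).

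The last step is an easy case of Kronecker's lemma. If $a_t\in[0,1]$ and $\sum_t a_t/t<\infty$, then for every $m$,

$$\frac1T\sum_{t=1}^Ta_t\le\frac mT+\sum_{t>m}\frac{a_t}{t}.$$

Letting $T\to\infty$ and then $m\to\infty$ shows that the left side tends to $0$. The choice $a_t=\mathbb P\{X(t)\notin\mathcal X^*\}$ gives (2). For $a_t=\mathbf 1\{X(t)\notin\mathcal X^*\}$, the series $\sum_t a_t/t$ has finite expectation by (3), so it is almost surely finite. This gives the almost sure statement. ∎

**Proof of Proposition 2.** Since $d<d^*$, some $z$ is not joined to $\mathcal X^*$ by any path on which $f\ge f(z)-d$. Define $u$ by (5), and let $C$ be the connected component of $z$ in $\{u\le1\}$. Then $C\cap\mathcal X^*=\emptyset$. There is also an $\eta>0$ such that $u(y)\ge1+\eta$ for every $y\notin C$ adjacent to $C$.

Let $Y$ start at $z$ and follow RSA, except that every move out of $C$ is cancelled. Subtracting a constant from $u$ does not change (4), so Lemma 1 applies to $Y$ on $C$ with the function $u-\eta$. This function is negative at $z$ and at most $1$ on $C$. Hence

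$$\sum_t\sum_{x\in C}t^{u(x)-1-\eta}\,\mathbb P\{Y(t)=x\}<\infty .$$

By (4), the probability of a cancellation in slot $t$, given $Y(t)=x$, is at most $t^{u(x)-1-\eta}$. So the expected number of cancellations is finite. Choose $t_0\ge2n+2$ such that the expected number from slot $t_0$ onward is less than $1$. With positive probability there is then none. It follows that, for some $x_0\in C$, the RSA chain started from $x_0$ at time $t_0$ stays in $C$ forever with positive probability.

It remains to check that $\mathbb P\{X(t_0)=x_0\}>0$. Since $d^*>0$, the function $f$ is not constant, so some state $s$ has a strictly worse neighbor. By Proposition 1, the chain can stay at $s$ in every slot $t\ge2$, and it can cross any edge in any slot. The graph has diameter $n$. Wherever the chain is at time $2$, it can therefore go to $s$, wait there, and arrive at $x_0$ at time $t_0$.

Thus there is a $p>0$ with $\mathbb P\{X(t)\in\mathcal X^*\}\le1-p$ for all $t\ge t_0$, and (2) fails. ∎
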